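# HOW MANY DOMINATING POINTS DOES A SAMPLE REPORT? CUTTING PLANES ON UNIONS OF CONVEX RARE-EVENT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixture importance samplers for rare events are commonly centered at dominating points. For black-box problems, Huang, Lam, and Zhao proposed a heuristic that extracts such points from a first-stage sample by successive cutting planes. We ask how many points it returns. For Gaussian input, independent uniform first-stage samples, and a union of $k$ convex sets in dimension $m\ge2$, we show that the worst-case expected number is of order $k2^m$, up to absolute constants. The upper bound does not depend on the sample size, the rarity, or the shapes of the sets. Up to a factor $m^{5/2}$, it extends to differentiable strictly convex rate functions and log-concave sampling densities. We deduce a second-moment guarantee for the Gaussian two-stage estimator when the convex pieces have positive volume and the first stage is large enough.

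## 1 INTRODUCTION

Importance sampling (IS) estimates a small probability by simulating under a distribution that makes the event common and then reweighting. For light-tailed inputs, the standard design mixes exponential tilts, one for each dominating point of the rare-event set (Sadowsky and Bucklew 1990). Omitting a point can make the variance explode (Glasserman and Wang 1997). Superfluous points also have a cost, since they dilute the mixture weights and enter every likelihood ratio.

Huang, Lam, and Zhao (2018) study sets that can only be tested point by point. Their first stage samples a box uniformly, and their second stage runs an IS built from the samples that hit the set. For non-convex sets, their Section 4.2 suggests a heuristic: take the hit nearest to the origin, discard the hits behind its tangent plane, and repeat. They try it on a union of two disks. They also remark that the number $\hat p$ of points found can differ from the true number of dominating points.

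In this paper, we ask how large $\hat p$ is. A union of $k$ convex sets needs at most $k$ dominating points. However, a cut through a sample point generally leaves a sliver of the set uncovered, and that sliver can generate further cuts and slivers. It is thus not evident that $\hat p$ even stays bounded as the first stage grows.

For Gaussian input and independent uniform samples, we prove that $E[\hat p]\le Ck2^m$ for every union of $k$ convex sets and every sample size, with $C$ absolute. We also show that $k$ half-balls produce at least $k2^{m-1}$ points on average in the large-sample limit. For differentiable strictly convex rate functions and log-concave sampling densities, we obtain $Ckm^{5/2}2^m$. The base 2 arises because the cut through the midpoint of two points removes at least one of them. The main work is to turn this into a bound when the midpoints can themselves be cut away.

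The closest work in simulation runs the cutting-plane search on an explicit model by mixed integer programming. Bai et al. (2020) treat piecewise linear predictors, and Arief et al. (2021) treat learned approximations of monotone black-box sets. Bai et al. (2021) show that the less significant points can be dropped under a weaker efficiency criterion. In stochastic geometry, the hits that no other hit can remove are the Gabriel neighbors of the origin, and the mean degree of a Gabriel graph tends to $2^m$ for regular densities (Devroye 1988). These hits bound $\hat p$ only from below, because a discarded hit makes no cut. Ma et al. (2025) analyze a different greedy pruning rule for uniform points in a ball. We know of no earlier bound on $\hat p$ that is uniform in the sample size, even for one convex set.

Section 2 recalls mixture IS. Section 3 gives the procedure, the upper bounds and the efficiency guarantee. Section 4 gives the lower bound and examples on the role of the assumptions.

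## 2 BASIC BACKGROUND

Let $X$ be standard Gaussian in $\mathbb R^m$, $m\ge2$, with density $\phi$. Its rate function is $J(x)=\|x\|^2/2$. For any differentiable strictly convex $J$, set
$$H(a)=\{x:\nabla J(a)\cdot(x-a)\ge0\},$$
and say that $a$ *covers* $x$ if $x\in H(a)$. In that case $J(x)>J(a)$ unless $x=a$. For Gaussian input, covering means $a\cdot(x-a)\ge0$, or equivalently
$$\|x-a\|^2\le\|x\|^2-\|a\|^2. \tag{1}$$

The minimum-norm point of a closed convex set covers the whole set and is called its dominating point. Let $\mathcal R$ be a union of $k$ such sets, at distance $\eta$ from the origin. Consider the equal mixture of unit Gaussians centered at their dominating points. Its likelihood ratio is at most $ke^{-\eta^2/2}$ on $\mathcal R$, so the IS output $Z$ satisfies
$$E[Z^2]\le k\,e^{-\eta^2/2}P(X\in\mathcal R). \tag{2}$$

Below, $|A|$ denotes volume, and $c,C$ denote positive absolute constants that may change from line to line.

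## 3 CUTTING PLANES FOR UNKNOWN RARE-EVENT SETS

We study the following procedure of Huang, Lam, and Zhao (2018), written for a general rate function. In their setting $J(x)=\|x\|^2/2$, and $g$ is uniform on a box $[0,B]^m\supset\mathcal R$.

> **Algorithm 1: Sample-based search for dominating points.**
>
> **Input:** Sample size $n$, sampling density $g$.
> **Output:** Points $\hat a_1,\dots,\hat a_{\hat p}$.
>
> 1. Draw $n$ independent points from $g$ and keep those in $\mathcal R$ (the *hits*).
> 2. While hits remain, output the remaining hit with the smallest value of $J$ and discard all hits that it covers.

### 3.1 A Bound for General Rate Functions

**Theorem 1** (Bounded mixture size) *Let $\mathcal R\subset\mathbb R^m$ be a union of $k$ convex sets, on each of which $g$ is log-concave. Let $J\ge0$ be differentiable and strictly convex on an open convex set containing $\mathcal R$. Then, for every $n$,*
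$$E[\hat p^2]^{1/2}\le Ck\,m^{5/2}2^m.$$

*Proof.* **Step 1: Poisson samples.** Let $\Pi$ be a Poisson process on $\mathcal R$ with intensity $\nu(dx)=ng(x)\,dx$. Let $N$ be the number of outputs when the hits are the points of $\Pi$.

Take $a_1,\dots,a_j\in\mathcal R$ with increasing values of $J$, none covering another. If they are samples, they are the first $j$ outputs exactly when no other sample lies in
$$\{x\in\mathcal R:J(x)<J(a_j)\}\setminus\textstyle\bigcup_{i<j}H(a_i).$$
Let $u$ be the $g$-probability of this set. For $j\le n/2$, the density of this outcome with $n$ samples, divided by its Poisson density, is
$$\frac{n!}{(n-j)!\,n^j}(1-u)^{n-j}e^{nu}\le\frac{\psi(n)}{\psi(n-j)}\le\sqrt2,\qquad \psi(n)=\frac{n!\,e^n}{n^n}.$$
Here we maximized at $u=j/n$ and used that $\psi(n)/\sqrt n$ decreases. Since $\hat p\le n$, it follows that $P(\hat p\ge2j)\le\sqrt2\,P(N\ge j)$ for all $j\ge1$. Hence $\|\hat p\|_{L^2}\le1+3\|N\|_{L^2}$. We work with $\Pi$ from now on.

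**Step 2: From counts to mass.** Reveal each point $z$ at time $J(z)$, and let $(\mathcal F_s)$ be the resulting filtration. A random set $A$ is *predictable* if the event $z\in A$ is determined strictly before time $J(z)$. For such sets, the standard point process martingales (Brémaud 1981) give
$$E(\Pi(A)-\nu(A))^2=E\nu(A),\qquad E\big[\mathbf 1(\Pi(A)=0)\,e^{\nu(A)}\mid\mathcal F_\sigma\big]=1. \tag{3}$$
The second identity is for a stopping time $\sigma$ with $A\subset\{J>\sigma\}$.

Let $U$ be the set of $x\in\mathcal R$ not covered by an output made before time $J(x)$. It is predictable and $N=\Pi(U)$, so $\|N\|_{L^2}\le1+2\|\nu(U)\|_{L^2}$.

Let $K$ be the interior of one of the $k$ pieces. Let $K_s$ be what remains of $K$ after all cuts up to time $s$, including those from other pieces. Put
$$G=K_\infty,\qquad T=\nu(G).$$
The sets $K_s$ and $G$ are open and convex, and they agree on $\{J\le s\}$. Also, $G$ differs from $U\cap K$ by finitely many points. Summing over the pieces gives
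$$\|\hat p\|_{L^2}\le4+6k\max_K\|T\|_{L^2}. \tag{4}$$

**Step 3: Midpoints.** Define $\Lambda(x)=\nu\{z\in G:z\text{ covers }x\}$. We claim that
$$\int_G\Lambda\,d\nu\ge\delta T^2,\qquad \delta=\frac{2^{-m}}{12\sqrt m}. \tag{5}$$
A bound with $\delta=e^{-Cm}$ follows from Brazitikos, Giannopoulos, and Pafis (2022). To get the base 2, we use the classical averaging over centers of symmetry (Stein 1956).

Let $f=ng\mathbf 1_G$, which is log-concave. Each $z$ covers at least one of $z\pm w$, so
$$\int_G\Lambda\,d\nu\ge\frac12\iint f(z)\min\{f(z+w),f(z-w)\}\,dz\,dw=2^{-m-1}\iint f\Big(\frac{x+y}2\Big)\min\{f(x),f(y)\}\,dx\,dy.$$
By log-concavity, this is at least $2^{-m-1}T^2E[e^{-|V|/2}]$, where $V=\log f(x)-\log f(y)$ and $x,y$ are independent with density $f/T$.

A log-concave density on $\mathbb R^m$ has $\operatorname{Var}(\log f(x))\le m$ (Fradelizi, Madiman, and Wang 2016). As $V$ is a difference of independent copies, $E\cos(tV)\ge(1-mt^2)_+$. Therefore
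$$E[e^{-|V|/2}]=\int\frac{2E\cos(tV)}{\pi(1+4t^2)}\,dt\ge\frac2{5\pi}\cdot\frac4{3\sqrt m}\ge\frac1{6\sqrt m},$$
which proves (5).

**Step 4: Confinement.** Let $L_0\subset L$ be bounded convex sets with $0\in\bar L_0$ and $0<|L|\le t|L_0|$. Then
$$L\subset mt(\bar L_0-\bar L_0). \tag{6}$$
Indeed, take $x\in L\setminus\{0\}$. Let $v$ be the $(m-1)$-volume of the projection of $L$ along $x$, and let $l$ be the length of the longest chord of $\bar L_0$ parallel to $x$. Steiner symmetrization gives $|L|\ge\|x\|v/m$, while $|L_0|\le lv$. Thus $\|x\|\le mtl$, which is (6). The right side of (6) has volume at most $(4mt)^m|L_0|$, because $|L_0-L_0|\le4^m|L_0|$ (Rogers and Shephard 1957).

Define the stopping time $\sigma=\inf\{s:\nu(G\cap\{J\le s\})\ge1\}$, which is finite if $T>1$. On $\{\sigma<\infty\}$, and for $t\ge1$, put
$$G_0=G\cap\{J<\sigma\},\qquad D_t=\{x\in K:\nu(\operatorname{conv}(G_0\cup\{x\}))\le t\}.$$
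Both sets are $\mathcal F_\sigma$-measurable, $\nu(G_0)=1$, and $G\subset D_t$ whenever $T\le t$. We claim that $\nu(D_t)\le(4mt)^m$.

For this purpose, move the origin to an interior point of $G_0\cap\{g>0\}$. For convex $L$ with $G_0\subset L\subset K$, let $\tilde L$ be the star body with radial function
$$u\mapsto\Big(m\int_0^\infty ng(ru)\mathbf 1_L(ru)\,r^{m-1}dr\Big)^{1/m}.$$
It has volume $\nu(L)$, and it is convex by Ball's theorem (Ball 1988; Brazitikos et al. 2014, Section 2.5). For $x\in D_t$ and $L=\operatorname{conv}(G_0\cup\{x\})$, (6) places $\tilde L$ inside $M=mt(\tilde G_0-\tilde G_0)$. The set $D_t$ is star-shaped, so along every ray its radial $\nu$-integral is at most the radial Lebesgue integral of $M$. Hence $\nu(D_t)\le|M|\le(4mt)^m$.

**Step 5: A mixture of martingales.** For fixed $x$, the set
$$A=\{z\in U\cap K:J(z)>\sigma,\ z\text{ covers }x\}$$
is predictable, and $\nu(A)\ge\Lambda(x)-1$. If $x\in G$, then $\Pi(A)=0$. By (3), $E[\mathbf 1(x\in G)e^{\Lambda(x)}\mid\mathcal F_\sigma]\le e$. Integrating over $x\in D_t$, as in the method of mixtures (Robbins 1970), gives
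$$E\Big[\int_Ge^{\Lambda}d\nu\,;\,1<T\le t\Big]\le e(4mt)^m. \tag{7}$$
By (5) and Jensen's inequality, the integral is at least $Te^{\delta T}$. So for $t\ge1$,
$$P(t<T\le2t)\le e(8mt)^me^{-\delta t}.$$
Take $t_0=C_0m^{5/2}2^m$ and $t=2^it_0$. Then $\delta t=C_0m^22^i/12$, whereas the logarithm of $4t^2e(8mt)^m$ is $O(m(m+i+\log C_0))$. For a large absolute $C_0$, summing over $i\ge0$ yields
$$E[T^2;\,T>t_0]\le1. \tag{8}$$
Together with (4), this proves the theorem. $\square$

Theorem 1 also controls what the cuts miss. An additional sample falls in the uncovered part of $\mathcal R$ exactly when it is an output of the run on all $n+1$ samples. By exchangeability, as in Efron (1965), the uncovered part has expected $g$-probability at most $Ckm^{5/2}2^m/(n+1)$. If $g$ is the Gaussian law conditioned on $\mathcal R$, this bounds the expected uncovered *fraction* of the rare-event probability, at every rarity.

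### 3.2 The Exact Order for Gaussian Input

**Theorem 2** (Sharp mixture size) *Let $J(x)=\|x\|^2/2$, let $g$ be uniform on $[0,B]^m$, and let $\mathcal R\subset[0,B]^m$ be a union of $k$ convex sets. Then, for every $n$,*
$$E[\hat p^2]^{1/2}\le Ck2^m.$$
*Conversely, for all $m\ge2$, $k$ and $B$, some such $\mathcal R$ has $\liminf_{n\to\infty}E[\hat p]\ge k2^{m-1}$.*

The converse is proved in Section 4.1. For the upper bound, we show that during a short time window the uncovered mass of a thin shell decays at a rate proportional to its square. This leaves mass $O(2^m)$, whatever the initial mass was. We then show that a single shell accounts for all but $O(2^m)$ of the mass of $G$.

We keep the notation of Section 3.1. By Theorem 1, we may assume that $m$ exceeds a large absolute constant. Condition on $\mathcal F_\sigma$ with $\sigma<\infty$, so that the later points still form a Poisson process. Let $o$ be the minimum-norm point of $\bar G_0$. It is also that of $\bar K_s$ for every $s\ge\sigma$. For $x,y\in K_\sigma$, write
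$$\xi_x=x-o,\qquad \ell_x=o\cdot\xi_x\ge0,\qquad h_x=\|x\|^2-\|o\|^2=\|\xi_x\|^2+2\ell_x,\qquad b=\xi_x\cdot\xi_y.$$
From here on we index time, and the sets $K_s$, by the value of $h$. Let $s_0$ be the value corresponding to $\sigma$, and put $\rho=1/(200\sqrt m)$.

The first lemma moves a midpoint to a prescribed time while keeping it able to cover one of the endpoints.

**Lemma 1** *Suppose $\ell_x,\ell_y\ge0$, $h_x,h_y\in[1-\rho,1+\rho]$, $b\ge40\rho$, and $s\in[\frac12+\rho,\frac12+2\rho]$. After possibly exchanging $x$ and $y$, there is $\tau\in[b/5,1/2]$ such that $z=\frac{x+y}2-\tau\xi_x$ satisfies*
$$h_z=s,\qquad z\cdot(x-z)\ge b^2/20.$$

*Proof.* Put $d=h_{(x+y)/2}-s=\frac{h_x+h_y}4+\frac{\ell_x+\ell_y+b}2-s$. The hypotheses give
$$7b/16\le d\le(\ell_x+\ell_y+b)/2.$$
At $\tau=1/2$ we have $h_z\le h_y/2<s$. So some $\tau_x\in(0,1/2)$ gives $h_z=s$, that is,
$$d=\tau_x(h_x+b-\tau_x\|\xi_x\|^2). \tag{9}$$
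The bracket lies in $[1/2,\,2.1]$, so $b/5\le\tau_x\le2d$. For this $z$,
$$q_x:=z\cdot(x-z)=\tfrac14(h_x-h_y)+\tau_x(\ell_x+b-\tau_x\|\xi_x\|^2).$$
Eliminating $\|\xi_x\|^2$ by (9), we obtain
$$(\tau_x^{-1}-1)q_x=\tfrac14(h_x-h_y)(\tau_x^{-1}-1)+(1+\tau_x)\ell_x+b-d.$$
Define $\tau_y,q_y$ symmetrically and add the two identities. The upper bound on $d$ gives
$$(\tau_x^{-1}-1)q_x+(\tau_y^{-1}-1)q_y\ge b+\tfrac14(h_x-h_y)(\tau_x^{-1}-\tau_y^{-1}).$$
By (9) and $\tau_x,\tau_y\le2d$, the number $\tau_x^{-1}-\tau_y^{-1}$ is within $2(1+\rho)$ of $(h_x-h_y)/d$. The right side is therefore at least $b-2\rho\ge b/2$. One term on the left, say the first, is at least $b/4$. Then $q_x\ge\tau_xb/4\ge b^2/20$. $\square$

**Lemma 2** *Let $S(r)=\{x:(1-\rho)r\le h_x\le r,\ \|\xi_x\|^2\ge0.6r\}$. For every $\mathcal F_\sigma$-measurable $r\ge2s_0$,*
$$E[\nu(G\cap S(r))^m\mid\mathcal F_\sigma]\le(C2^m)^m.$$

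*Proof.* Dilations about the origin preserve covering and change only the constant density $\lambda$ of $\nu$, so take $r=1$. Fix a time $s\in[\frac12+\rho,\frac12+2\rho]$, which is later than $s_0$. Put
$$A=K_s\cap S(1),\qquad W=W_s=\nu(A),\qquad \Delta(z)=\nu(A\cap H(z)).$$
Outputs in $K_s$ arrive on the sphere $\{h=s\}$ with intensity $\omega_s(dz)=\lambda\,d\mathrm{Area}(z)/(2\|z\|)$. Assume $W>0$, and let $\gamma(\beta)=P(\beta\le b<2\beta)$ for independent uniform points $x,y$ of $A$.

*The removal rate.* We claim that for $40\rho\le\beta\le1$,
$$\int_{K_s}\Delta\,d\omega_s\ge\frac{\gamma(\beta)}{5\beta}\,e^{\beta\rho m/16}\,2^{-m}W^2. \tag{10}$$
Let $\varepsilon=\beta\rho/4$, and take $x,y\in A$ with $b\in[\beta,2\beta)$. Apply Lemma 1 to $o+(1+\varepsilon)\xi_x$ and $o+(1+\varepsilon)\xi_y$. After a possible exchange, it gives
$$z=o+(1+\varepsilon)\big(\tfrac12\xi_y+(\tfrac12-\tau)\xi_x\big),\qquad h_z=s,\qquad \varepsilon\le\beta/5\le\tau\le\tfrac12.$$
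This is a convex combination of $o,x,y$ with positive weight on $y$, so $z\in K_s$. Also $|z\cdot\xi_x|\le\ell_x+1\le3/2$. Hence $z\cdot(x-z)\ge\beta^2/20-3\varepsilon/2>0$, and $z$ covers $x$.

Let $Y_x$ be the set of $y\in A$ with $b\in[\beta,2\beta)$ for which such a $z$ exists without the exchange. By symmetry, $\int_A\nu(Y_x)\,\nu(dx)\ge\gamma(\beta)W^2/2$.

The set $Y_x$ lies in a slab of width $\beta/\|\xi_x\|$ normal to $\xi_x$. Its projection on $\xi_x^\perp$ thus has area at least $|Y_x|\|\xi_x\|/\beta$. The corresponding points $z$ project onto a copy of this projection scaled by $(1+\varepsilon)/2$. At those points, projection from the sphere has Jacobian $|z\cdot\xi_x|/(\|z\|\|\xi_x\|)\le3/(2\|z\|\|\xi_x\|)$. Consequently,
$$\omega_s\{z\in K_s:z\text{ covers }x\}\ge\frac{\|\xi_x\|^2}{3\beta}\Big(\frac{1+\varepsilon}2\Big)^{m-1}\nu(Y_x).$$
Integrating over $x\in A$, with $\|\xi_x\|^2\ge0.6$ and $(1+\varepsilon)^{m-1}\ge e^{\varepsilon m/4}$, proves (10).

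*Choosing $\beta$.* We use positive definiteness, in the manner of Delsarte, Goethals, and Seidel (1977). We have
$$E[b^3]=\|E\xi_x^{\otimes3}\|^2\ge0,\qquad E[b^2]=\|E\xi_x^{\otimes2}\|^2\ge\frac{(E\|\xi_x\|^2)^2}m\ge\frac{0.36}m.$$
With $v=b/(40\rho)$, the polynomial $v^3+3v^2-4=(v-1)(v+2)^2$ therefore has mean at least 23. It is nonpositive for $v<1$ and at most $20\cdot8^j$ on $[2^j,2^{j+1})$. So some $j\ge0$ has $\gamma(40\rho2^j)\ge16^{-j}/2$, and then $40\rho2^j\le1$ because $b\le1$. Since $\inf_j32^{-j}e^{2^j/16000}>0$, (10) gives
$$\int_{K_s}\Delta\,d\omega_s\ge\frac{cW^2}{\rho2^m}. \tag{11}$$

*Large cuts.* Suppose that $\Delta(z)>W/m$ for some $z$ with $h_z=s$. By (1), $\|x-z\|^2\le1/2$ on $A\cap H(z)$. For independent uniform points of that set,
$$E[b]=E\|\xi_x\|^2-E\|x-Ex\|^2\ge0.1,$$
and so $P(b\ge0.05)\ge0.05$. Hence $\gamma(\beta)\ge1/(100m^2)$ for one of the values $\beta=2^i/20$, $0\le i\le4$. The exponential in (10) is now at least $e^{c\sqrt m}$. For large $m$, (11) then holds with an extra factor $m$ on the right.

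*The decay.* We have $1-(1-t)^m\ge t$ on $[0,1]$, and $1-(1-t)^m\ge mt/2$ on $[0,1/m]$. Use the first inequality if a large cut exists and the second otherwise. In both cases,
$$\int_{K_s}\big[W^m-(W-\Delta)^m\big]d\omega_s\ge\frac{cm}{\rho2^m}W^{m+1}.$$
Cuts from other pieces can only decrease $W_s$. By the compensation formula and Jensen's inequality, the nonincreasing function $F(s)=E[W_s^m\mid\mathcal F_\sigma]$ satisfies
$$F'\le-\frac{cm}{\rho2^m}F^{1+1/m}$$
almost everywhere in the window. While $F>0$, the nondecreasing function $F^{-1/m}$ thus has derivative at least $c/(\rho2^m)$. The window has length $\rho$, so $F(\frac12+2\rho)\le(2^m/c)^m$. $\square$

*Proof of the upper bound in Theorem 2.* By (4), it suffices to show that $\|T\|_{L^2}\le C2^m$. Let $\Gamma=\{x\in G:\Lambda(x)\ge m^3\}$. By (7), for large $m$,
$$P(1<T\le t_0,\ \nu(\Gamma)>1)\le e(4mt_0)^me^{-m^3}\le t_0^{-2}.$$
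In view of (8), we may restrict to the event that $2^m<T\le t_0$ and $\nu(\Gamma)\le1$.

Choose $r^*$ so that $G^*=G\cap\{h\le r^*\}$ has mass $2^m$. The set $(o+G^*)/2$ has mass 1 and lies in $G\cap\{h\le r^*/2\}$, so $r^*\ge2s_0$. On $\bar G_0$ we have $\|\xi_x\|^2\le s_0$ and $0\le\ell_x\le s_0/2$. Applying (6) about $o$ then gives $r^*\le5(mt_0)^2s_0$.

Put $r_i=2s_0(1+\rho/3)^i$. It follows that $r_{i-2}\le r^*<r_{i-1}$ for some $2\le i\le Cm^{3/2}\le m^2$. We show that little of $G$ lies outside $G^*\cup S(r_i)$.

First take $x\in G$ with $h_x\ge(1+\rho/3)r^*$. For $y\in G^*$, we have $h_x-h_y\ge\rho h_x/4$ and $\|x-y\|^2\le4h_x$. With $\theta=\frac12+\frac\rho{32}$, the point $z=x+\theta(y-x)\in G$ satisfies
$$z\cdot(x-z)=\theta\big[\tfrac12(h_x-h_y)-(\theta-\tfrac12)\|x-y\|^2\big]\ge0.$$
Thus $\Lambda(x)\ge(2\theta)^m\ge m^3$ for large $m$, and $x\in\Gamma$.

Now let $Q=G\setminus(G^*\cup\Gamma\cup S(r_i))$, and scale so that $r_i=1$. By the last paragraph, points of $Q$ have $1-\rho\le h_x\le1$ and $\|\xi_x\|^2<0.6$, so $\ell_x\ge0.199$. For $x,y\in Q$ with $b\ge-0.01$, the point $z=o+0.4\xi_x+0.51\xi_y\in G$ satisfies
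$$z\cdot(x-z)=0.24h_x-0.2601h_y+0.12\ell_x+0.0102\ell_y+0.102b>0.$$
For independent uniform points of $Q$, we have $E[b]\ge0$ and $b\le0.6$, so $P(b\ge-0.01)\ge0.01$. Therefore
$$m^3\nu(Q)\ge\int_Q\Lambda\,d\nu\ge0.01\cdot0.51^m\,\nu(Q)^2,$$
which gives $\nu(Q)\le2^m$ for large $m$. Altogether,
$$T\le2^{m+1}+1+\max_{2\le i\le m^2}\nu(G\cap S(r_i)).$$
By Lemma 2, the maximum has conditional $L^m$ norm at most $m^{2/m}C2^m\le3C2^m$. This bounds its $L^2$ norm and completes the proof. $\square$

### 3.3 Efficiency of the Learned Mixture

In the second stage, we sample from the equal mixture of unit Gaussians centered at $\hat a_1,\dots,\hat a_{\hat p}$. If the first stage has no hit, we sample uniformly from the box. Let $L$ be the likelihood ratio and $Z=\mathbf 1(X\in\mathcal R)L(X)$ the unbiased output.

**Theorem 3** (Second moment of the two-stage estimator) *In the setting of Theorem 2, suppose that each convex piece is closed and has volume at least $\alpha B^m>0$. Let $\eta=\min_{x\in\mathcal R}\|x\|$. For every $n\ge(4mB^2)^m/\alpha$,*
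$$E[Z^2]\le Ck2^m\,e^{-\eta^2/2}P(X\in\mathcal R),$$
*where the expectation is over both stages.*

*Proof.* Fix $x$ in a piece $K$. Let $\theta$ be the least $t\in[0,1]$ for which $x+t(K-x)$ contains a sample, with $\theta=1$ if there is none. Then $P(\theta>t)\le e^{-n\alpha t^m}$. So $P(2mB^2\theta>u)\le e^{-2u}$ for $u\ge1/2$, which gives $E[e^{2mB^2\theta}]\le3$.

If there is a hit, then some hit lies within $\theta\sqrt mB$ of $x$. It is covered by an output $\hat a$, so $\hat a\cdot(x-\hat a)\ge-mB^2\theta$. Since $L(x)\le\hat p\,e^{-\|\hat a\|^2/2-\hat a\cdot(x-\hat a)}$, we get
$$L(x)\le\max(\hat p,1)\,e^{-\eta^2/2+mB^2\theta}.$$
This also holds when there is no hit, because then $\theta=1$ and $L(x)=B^m\phi(x)$. The Cauchy–Schwarz inequality and Theorem 2 give $E[L(x)]\le Ck2^me^{-\eta^2/2}$. Finally, $E[Z^2]=\int_{\mathcal R}E[L(x)]\phi(x)\,dx$. $\square$

The heuristic thus attains the known-set bound (2) up to a factor $C2^m$, without being told the pieces or their number. For instance, let $\mathcal R=B\mathcal R_0$, where $\mathcal R_0\subset[0,1]^m$ is a fixed finite union of convex bodies avoiding the origin. Then $\log P(X\in\mathcal R)\sim-\eta^2/2$ as $B\to\infty$, so the estimator is asymptotically efficient with a first stage polynomial in $B$.

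## 4 EXAMPLES

### 4.1 Smooth Convex Sets and the Lower Bound

**Proposition 1** *In the setting of Theorem 2, let $\mathcal R$ be a convex body at distance $\eta>0$ from the origin. Suppose its boundary is $C^2$ near the dominating point, with principal curvatures $\kappa_1,\dots,\kappa_{m-1}$ there. Let $N_0\le\hat p$ count the hits covered by no other hit. Then*
$$\liminf_{n\to\infty}E[N_0]\ge\prod_{i=1}^{m-1}\frac{2+\eta\kappa_i}{1+\eta\kappa_i}.$$

*Proof.* Let $v(x)$ be the volume of the set of $z\in\mathcal R$ that cover $x$. Then
$$E[N_0]=nB^{-m}\int_{\mathcal R}(1-v(x)/B^m)^{n-1}dx.$$
Put $c_i=\eta\kappa_i$. In principal axes, write $x=\eta(1+\varepsilon^2t,\varepsilon y)$, where $n\eta^m\varepsilon^{m+1}=B^m$, and set $u=t-\frac12\sum c_iy_i^2$. The measure $nB^{-m}dx$ becomes $du\,dy$, and $\mathcal R$ converges locally to $\{u\ge0\}$.

By (1), the points $(\tilde u,\tilde y)$ covering a given $(u,y)$ stay in a bounded region. In the limit, they are those with $\tilde u\ge0$ and
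$$\tilde u+\sum_i\frac{2+c_i}2\Big(\tilde y_i-\frac{y_i}{2+c_i}\Big)^2\le w(u,y):=u+\sum_i\frac{(1+c_i)^2}{2(2+c_i)}y_i^2.$$
The volume of this set is a function $V(w)$. Comparing the two quadratic forms shows that $\{u\ge0,\ w(u,y)\le w\}$ has volume $\chi V(w)$, where $\chi=\prod_i(2+c_i)/(1+c_i)$. Fatou's lemma gives $\liminf E[N_0]\ge\chi\int_0^\infty e^{-V}dV=\chi$. $\square$

To finish Theorem 2, choose distinct points $a_1,\dots,a_k$ of equal norm in the interior of the box. Let the pieces be the half-balls $\{x\in H(a_i):\|x-a_i\|\le r\}$. Since $a_i\cdot(a_j-a_i)<0$ for $i\ne j$, no point of one piece covers a point of another when $r$ is small. Each piece is flat at its dominating point, so it contributes at least $2^{m-1}$ in the limit.

### 4.2 The Roles of Sorting and Convexity

The order in which hits are processed is essential. Suppose they were processed as they arrive, with a cut at each uncovered hit. Every hit that sets a record for the smallest norm would make a cut. The expected count would then grow at least logarithmically in $n$, even for one convex body.

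Convexity of the pieces also cannot be replaced by a bound on the number of true dominating points. Take an interior point $a$ of the box and a small $r$, and let
$$\mathcal R=\{x:\|x\|\ge\|a\|,\ \|x-a\|\le r\}.$$
For fixed $j$, the $j$ hits of smallest norm converge in law to independent uniform points of a spherical patch. Distinct points of equal norm do not cover each other, so $\hat p\to\infty$ in probability.

Now, for each $n$, add a ball around $a/2$ so small that it is missed with probability at least $1/2$. Its minimum-norm point covers the entire union. Hence $E[\hat p]$ has no uniform bound over sets with a single dominating point.

## 5 CONCLUSION

We have determined the worst-case size of the mixture learned by sample-based cutting planes on a union of $k$ convex sets. For Gaussian input and independent uniform exploration, its expectation is of order $k2^m$. This gives the two-stage heuristic a second-moment bound within $C2^m$ of the classical one, once the pieces have positive volume and the first stage is large enough. The absolute constant in our proof is very large, and we have not tried to optimize it. We leave open its best value, and whether the factor $m^{5/2}$ can be removed for general rate functions.

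## REFERENCES

Arief, M., Y. Bai, W. Ding, S. He, Z. Huang, H. Lam, and D. Zhao. 2021. "Certifiable Deep Importance Sampling for Rare-Event Simulation of Black-Box Systems". arXiv:2111.02204.

Bai, Y., Z. Huang, H. Lam, and D. Zhao. 2020. "Rare-Event Simulation for Neural Network and Random Forest Predictors". arXiv:2010.04890.

Bai, Y., Z. Huang, H. Lam, and D. Zhao. 2021. "Over-Conservativeness of Variance-Based Efficiency Criteria and Probabilistic Efficiency in Rare-Event Simulation". arXiv:2110.12573.

Ball, K. 1988. "Logarithmically Concave Functions and Sections of Convex Sets in $\mathbb R^n$". *Studia Mathematica* 88:69–84.

Brazitikos, S., A. Giannopoulos, and M. Pafis. 2022. "Half-Space Depth of Log-Concave Probability Measures". arXiv:2201.11992.

Brazitikos, S., A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. 2014. *Geometry of Isotropic Convex Bodies*. Providence: American Mathematical Society.

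Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics*. New York: Springer.

Delsarte, P., J. M. Goethals, and J. J. Seidel. 1977. "Spherical Codes and Designs". *Geometriae Dedicata* 6:363–388.

Devroye, L. 1988. "The Expected Size of Some Graphs in Computational Geometry". *Computers & Mathematics with Applications* 15:53–64.

Efron, B. 1965. "The Convex Hull of a Random Set of Points". *Biometrika* 52:331–343.

Fradelizi, M., M. Madiman, and L. Wang. 2016. "Optimal Concentration of Information Content for Log-Concave Densities". In *High Dimensional Probability VII*, 45–60. Cham: Birkhäuser.

Glasserman, P., and Y. Wang. 1997. "Counterexamples in Importance Sampling for Large Deviations Probabilities". *The Annals of Applied Probability* 7:731–746.

Huang, Z., H. Lam, and D. Zhao. 2018. "Rare-Event Simulation without Structural Information: A Learning-Based Approach". In *Proceedings of the 2018 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

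Ma, X., Z. Zhou, C. Zhou, Z. Shang, G. Li, and Z. Ma. 2025. "Sparse Neighborhood Graph-Based Approximate Nearest Neighbor Search Revisited: Theoretical Analysis and Optimization". arXiv:2509.15531.

Robbins, H. 1970. "Statistical Methods Related to the Law of the Iterated Logarithm". *The Annals of Mathematical Statistics* 41:1397–1409.

Rogers, C. A., and G. C. Shephard. 1957. "The Difference Body of a Convex Body". *Archiv der Mathematik* 8:220–233.

Sadowsky, J. S., and J. A. Bucklew. 1990. "On Large Deviations Theory and Asymptotically Efficient Monte Carlo Estimation". *IEEE Transactions on Information Theory* 36:579–588.

Stein, S. K. 1956. "The Symmetry Function in a Convex Body". *Pacific Journal of Mathematics* 6:145–148.
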